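# Wada Basins of Stochastic Approximation Algorithms at Totally Degenerate Saddle Points

Claude

*Autonomous unpublished manuscript*

***Abstract*—The limit of a stochastic approximation (SA) algorithm in $\mathbb R^d$ is studied as a function of the initial value, with the noise realization held fixed. The regression function is Lipschitz and has a coercive Lyapunov function. The noise is additive, centered and i.i.d., with nonsingular covariance and all moments. The step sizes $a(n+1)^{-\gamma}$ are small enough for each step to be a homeomorphism. Suppose that three or more valleys of the Lyapunov function meet at a totally degenerate root of order $p>2$, such as a monkey saddle. For $\gamma\le p/(2p-2)$ it is shown that, almost surely, every initial value leading to the saddle lies on the boundary of the basins of all these valleys, and that such initial values form a set of Hausdorff dimension strictly between $d-1$ and $d$. For smooth gradient fields whose leading form is nondegenerate, both statements fail for larger $\gamma$.**

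***Index Terms*—Basin of attraction, degenerate saddle point, Hausdorff dimension, lakes of Wada, stochastic approximation.**

## I. Introduction

The stochastic approximation (SA) algorithm

$$x_{n+1}=x_n+a_n\big(f(x_n)+\epsilon_{n+1}\big),\qquad x_n\in\mathbb R^d \tag{1}$$

goes back to Robbins and Monro [1]. It locates the root set $J=\{x:f(x)=0\}$ from noisy values of $f$, and its trajectories asymptotically follow the ordinary differential equation (ODE)

$$\dot x=f(x); \tag{2}$$

see [2], [3]. When there are several stable roots, the limit depends on both the noise and the initial value. Most of the theory fixes the initial value. Linearly unstable roots are then avoided almost surely under nondegenerate noise [4]–[6]. Degenerate roots need not be avoided: for a one-dimensional model with $f(x)=|x|^k$ and $a_n=n^{-\gamma}$, Karatapanis [7] found a transition at $\gamma=1/2+1/(2k)$.

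Fang and Chen [8] instead fix the noise and vary the initial value. Their Theorem 2 states, under a surjectivity condition and a uniform noise condition, that a limit shared by all initial values belongs to the only stable set of (2). With several stable roots, each noise realization should therefore divide the space into several basins. We ask what these basins look like. Are they deformed copies of the basins of (2)? One may expect so. The effect of the noise dies out, and a small step of (1) with additive noise is just an Euler step followed by a translation.

The answer is no. Let $f$ be the negative gradient of $(1+|z^3-1|^2)^{1/3}$ on $\mathbb C=\mathbb R^2$. For (2), the basins of the cube roots of unity are three sectors. Now run (1) with standard Gaussian noise and $a_n=a(n+1)^{-\gamma}$, where $a$ is small.

- If $0<\gamma\le3/4$, the three basins are almost surely connected open sets with one and the same boundary. That is, they are *lakes of Wada*. The boundary has dimension strictly between 1 and 2.
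- If $3/4<\gamma\le1$, the boundary has dimension 1 and the Wada property fails.

We prove this in any dimension for roots at which $f$ vanishes to order $p-1>1$ in all directions (conditions A1)–A4) below, with A5) added for the converse). The critical exponent is

$$\gamma_p=\frac{p}{2p-2}.$$

This is the exponent of [7] with $k=p-1$. What is new is the geometry that it governs.

Wada basins are familiar from Newton's method and from chaotic dynamics [9], and fractal sets in chaotic systems are known to persist along a fixed noise realization [10]. For gradient methods, fractal boundaries have been observed numerically [11] and established for large constant step sizes, where they come from a folding of the update map [12]. Here the ODE has no chaos, no step folds, and the step sizes tend to zero. We know of no earlier result on Wada or fractal basins in this regime.

Section II defines the basins. Section III proves that they have a common boundary, and Section IV bounds its dimension. Section V shows that the exponent is sharp and gives examples. A deterministic estimate used throughout is proved in the Appendix.

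## II. The Algorithm and Its Basins

Write $x_n(x)$ for the trajectory of (1) with $x_0=x$. All initial values are driven by the same noise. Open balls are denoted by $B(y,r)$, Hausdorff dimension by $\dim$, and the gradient of $v$ by $v_x$. The letters $c,C$ stand for nonrandom positive constants that may change from line to line. We use the following conditions.

A1) $f$ is Lipschitz on $\mathbb R^d$ with constant $\Lambda$, and $a_n=a(n+1)^{-\gamma}$ with $0<\gamma\le1$ and $0<a<1/\Lambda$.

A2) There is a $C^1$ function $v$ such that $v(x)\to\infty$ as $\|x\|\to\infty$, $f^\top v_x<0$ outside $J$, and $v(J)$ is nowhere dense.

A3) $f(0)=v_x(0)=0$ and $v(0)=0$. There are $p>2$ and $c_0,C_0>0$ such that, for $x,y$ near $0$,

$$\|f(x)-f(y)\|+\|v_x(x)-v_x(y)\|\le C_0(\|x\|+\|y\|)^{p-2}\|x-y\|, \tag{3}$$

$$f^\top(x)v_x(x)\le-c_0\|x\|^{2p-2}. \tag{4}$$

A4) The $\epsilon_n$ are i.i.d., with mean zero, nonsingular covariance $\Sigma$, and finite moments of all orders.

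*Remark 1:* By A1), each map $x\mapsto x_n(x)$ is a bi-Lipschitz homeomorphism of $\mathbb R^d$. Condition A3) is what we mean by a totally degenerate root of order $p$. It holds if $f=-v_x$ near $0$, $v$ is $C^{p+1}$ there, and the Taylor expansion of $v$ begins with a form of degree $p\ge3$ whose only critical point is $0$. Sections II–IV do not require $f$ to be a gradient.

Set

$$T(n,\ell)=\sum_{j=n}^{\ell-1}a_j,\qquad S(n,\ell)=\sum_{j=n}^{\ell-1}a_j\epsilon_{j+1},\qquad w(n,\ell)=\max_{n\le i\le j\le\ell}\|S(i,j)\|.$$

By [3, Prop. 4.2], almost surely, for every $T_0>0$,

$$\sup\{w(n,\ell):T(n,\ell)\le T_0\}\to0\qquad(n\to\infty). \tag{5}$$

Let $\Phi_t$ be the flow of (2). Gronwall's inequality then gives

$$\|x_j-\Phi_{T(n,j)}(x_n)\|\le o(1)(1+\|x_n\|)\qquad\text{for }j\ge n,\ T(n,j)\le T_0, \tag{6}$$

where $o(1)\to0$ as $n\to\infty$, uniformly in $j$ and in the initial value. We also need the usual convergence theorem.

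*Proposition 1 ([3, Prop. 4.1, Thm. 5.7, Prop. 6.4]):* Let $g$ be a locally Lipschitz vector field with a strict Lyapunov function. Let $y_{n+1}=y_n+b_n(g(y_n)+e_{n+1})$, where $0<b_n\to0$, $\sum b_n=\infty$, and (5) holds with $b_n,e_n$ in place of $a_n,\epsilon_n$. If $y_n$ eventually stays in a compact set containing only finitely many zeros of $g$, then $y_n$ converges to one of them.

By (3), near the origin $\|f(x)\|+\|v_x(x)\|\le C_0\|x\|^{p-1}$ and $|v(x)|\le C_0\|x\|^p$. Fix $\theta>0$ so small that the functions $H_\pm(x)=v(x)\pm\theta\|x\|^p$ satisfy, near the origin,

$$f^\top(x)\nabla H_\pm(x)\le-\tfrac{c_0}{2}\|x\|^{2p-2}. \tag{7}$$

Let $s$ be small, and let $V$ be a connected component of $\{v<0\}$ containing a point of norm at most $s/2$. The orbit of that point under (2) stays in $V$ and away from $0$. By (4), it reaches a point $\xi$ of norm $s$. Since $H_+$ decreases on the way, $v(\xi)\le-\theta s^p/2$. Hence

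$$B(\xi,\kappa s)\subset V,\qquad\|\xi\|=s, \tag{8}$$

with $\kappa\in(0,1/2)$ independent of $V$ and $s$. In particular, only finitely many components meet a small ball about $0$.

*Definition 1:* The *valleys* $V_1,\dots,V_m$ are the components of $\{v<0\}$ whose closures contain $0$. We assume $m\ge1$. The *basin* $D_i$ is the random set of initial values whose trajectories eventually stay in a compact subset of $V_i$. Further,

$$E=\{x:x_n(x)\to0\},\qquad G=E\cup D_1\cup\dots\cup D_m.$$

If $V_i$ contains exactly one root, then $D_i$ is the set of initial values leading to that root, by Proposition 1.

Fix $\rho>0$ so small that the local estimates above hold on $B(0,5\rho)$ and that this ball meets no component of $\{v<0\}$ other than the valleys. Put

$$\mathcal B=\{\|x\|\le\rho\},\qquad\beta=\theta\rho^p/3,\qquad Q_i=V_i\cap\{v\le-\beta\}.$$

Each $Q_i$ is compact. In the next proposition, "late" means later than a random time that does not depend on the initial value. Part (a) is a form of the trapping argument in [8, Thm. 2].

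*Proposition 2:* Assume A1)–A4). Almost surely, the following hold.

(a) For every compact $Q\subset V_i$ there is a compact $Q'\subset V_i$ such that any trajectory lying in $Q$ at a late time remains in $Q'$ thereafter.

(b) There is $\rho_1\in(0,\rho)$ with the following property. If $\|x_n\|<\rho_1$ at a late time, then either the trajectory remains in $\mathcal B$ and tends to $0$, or its first subsequent point outside $\mathcal B$ lies in some $Q_i$.

(c) The $D_i$ are nonempty, open and connected, and $G$ is open. If $m\ge2$, then $E\ne\emptyset$ and $\dim E\ge d-1$.

*Proof:* (a) Choose $h\in(\max_Qv,0)\setminus v(J)$ and let $Q^h=V_i\cap\{v\le h\}$. The flow maps this compact set into itself, and into its interior for $1/2\le t\le1$. Suppose $x_n\in Q^h$ at a late time, and let $\ell$ be the last index with $T(n,\ell)\le1$. By (6), $x_j\in Q^{h/2}$ for $n\le j\le\ell$, and $x_\ell\in Q^h$. Iterating proves (a) with $Q'=Q^{h/2}$.

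(b) Choose $\rho_1$ so that $B(0,\rho_1)\subset X=\mathcal B\cap\{H_+\le\beta\}$. Choose $T_0$ so that orbits from $\mathcal B$ stay in $B(0,2\rho)$ up to time $T_0$. By (7), orbits from $X$ satisfy $H_+\le\beta$ for $t\le T_0$, with strict inequality for $T_0/2\le t\le T_0$.

Use (6) on successive windows of length at most $T_0$, as in (a). A trajectory that is in $X$ at a late time then satisfies $H_+\le2\beta$ and $\|x_j\|\le3\rho$ up to and including its first exit from $\mathcal B$. At the exit point, $v\le2\beta-\theta\rho^p=-\beta$, so this point lies in some $Q_i$. If there is no exit, Proposition 1 gives $x_n\to0$.

(c) Given two points of $D_i$, choose a compact connected $Q\subset V_i$ whose interior contains the tails of both trajectories. For large $n$, the set $x_n^{-1}(Q)$ is a connected neighborhood of both points, and it lies in $D_i$ by (a). Also $D_i\neq\emptyset$, because $x_n(\cdot)$ is onto.

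By (a) and (b), the open sets $x_n^{-1}(B(0,\rho_1))$ with $n$ late lie in $G$. They cover $E$, so $G$ is open. If $m\ge2$ and $n$ is large, $B(0,\rho_1)$ meets both open sets $x_n(D_1)$ and $x_n(D_2)$. Every segment in this ball joining the two sets meets $x_n(E)$. Hence some orthogonal projection of $x_n(E)$ to a hyperplane has interior points, and $\dim E\ge d-1$. □

From now on, $N$ is a random time after which (b) holds and (a) holds for $Q_1,\dots,Q_m$. An initial value is *captured by $V_i$ at time $n\ge N$* if $x_n\in Q_i$. Its trajectory then remains in the compact set $Q_i'\subset V_i$.

The following deterministic lemma says that a trajectory can linger near the origin only at a small distance from it. Put $\alpha=1/(p-2)$.

*Lemma 1:* Assume A1)–A3). There are constants $K$ and $n^*$ such that the following hold for every noise sequence and all $\ell>n\ge n^*$, with

$$R(n,\ell)=K\big(w(n,\ell)+T(n,\ell)^{-\alpha}\big).$$

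(a) If $v(x_n)\le0$ and $R(n,\ell)<\|x_n\|\le\rho$, then $x_j\notin\mathcal B$ for some $j\in(n,\ell]$. If in addition $x_n\in V_i$ and $\|x_n\|\le\rho/2$, the first such $x_j$ lies in $Q_i$.

(b) If $x_n,\dots,x_\ell\in\mathcal B$ and $v(x_\ell)\ge0$, then $\|x_\ell\|\le R(n,\ell)$.

The proof is in the Appendix.

## III. The Common Boundary

In this section and the next, A1)–A4) hold and $\gamma\le\gamma_p$.

Noise and drift are comparable at distance $a_n^{1/p}$ from the origin. We cut time into blocks during which the noise moves a point by about this distance. Let

$$n_0=0,\qquad r_k=a_{n_k}^{1/p},\qquad L_k=\lceil r_k^{2-2p}\rceil,\qquad n_{k+1}=n_k+L_k.$$

*Block $k$* consists of the times $n_k\le j\le n_{k+1}$.

Since $r_k^{2-2p}=a^{-1/\gamma_p}(n_k+1)^{\gamma/\gamma_p}$, the ratio $L_k/n_k$ has a finite limit $\mu\ge0$. This is where $\gamma\le\gamma_p$ is used. It follows that $a_j/r_k^p-(1+\mu s)^{-\gamma}\to0$ uniformly in block $k$, where $s=(j-n_k)/L_k$. Thus, for large $k$,

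$$cr_k\le r_{k+1}\le r_k,\qquad cr_k^{2-p}\le T(n_k,n_{k+1})\le Cr_k^{2-p},\qquad e^{-Ck}\le r_k\le Ck^{-\gamma/p}. \tag{9}$$

Let $\zeta_k:[0,1]\to\mathbb R^d$ interpolate linearly the values $\zeta_k(j/L_k)=S(n_k,n_k+j)/r_k$. Put

$$W_k=\|\zeta_k\|_\infty,\qquad Y_k=1+W_{k-1}+W_k+W_{k+1}.$$

The $\zeta_k$ are independent, and $w(n_k,n_{k+1})\le2r_kW_k$. By Burkholder's inequality, every moment of $W_k$ is bounded uniformly in $k$. In particular, $r_kY_k\to0$ almost surely. Call block $k$ *quiet* if $W_k<1$.

By Donsker's theorem and summation by parts, $\zeta_k$ converges in law to the process $\int_0^s(1+\mu u)^{-\gamma}\Sigma^{1/2}\,d\mathsf B_u$, where $\mathsf B$ is a Brownian motion. This law has full support among continuous paths starting at $0$. For a compact family $\mathcal K$ of such paths, a finite covering by balls of radius $1/2$ therefore gives

$$\liminf_{k\to\infty}\ \inf_{\phi\in\mathcal K}\mathbb P(\|\zeta_k-\phi\|_\infty<1)>0. \tag{10}$$

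*Lemma 2:* There are nonrandom $K_0,k_0,\pi_0>0$ and events $A_k^i$, determined by $\zeta_k$, such that the following hold for $k\ge k_0$ and all trajectories.

(a) A trajectory that stays in $\mathcal B$ during blocks $k-1,k,k+1$ satisfies $\|x_j\|\le K_0r_kY_k$ throughout block $k$.

(b) If block $k-1$ is quiet, the trajectory stays in $\mathcal B$ during it, and $v(x_{n_k})\ge0$, then $\|x_{n_k}\|<K_0r_k$.

(c) If block $k$ is quiet, the trajectory stays in $\mathcal B$ during it, and $v(x_{n_k})\le0$, then $\|x_{n_k}\|<K_0r_k$.

(d) On $A_k^i$, a trajectory with $\|x_{n_k}\|<K_0r_k$ leaves $\mathcal B$ during block $k$, and its first point outside $\mathcal B$ lies in $Q_i$.

Moreover, $\mathbb P(A_k^i)\ge\pi_0$ and $\mathbb P(W_k<1)\ge\pi_0$.

*Proof:* For (a), apply Lemma 1(a) on $[j,n_{k+2}]$ if $v(x_j)\le0$, and Lemma 1(b) on $[n_{k-1},j]$ otherwise. In both cases $T^{-\alpha}\le Cr_k$ by (9). For (b) and (c), apply Lemma 1 on the quiet block. This fixes $K_0$.

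For (d), let $M\ge(K_0+2)/\kappa$ and $\eta\in(0,1/3)$ be constants, to be chosen in this order. By (8), for large $k$ there is a nonrandom $\xi=\xi_k^i$ with $\|\xi\|=Mr_k$ and $B(\xi,\kappa Mr_k)\subset V_i$. Define

$$A_k^i=\{\|\zeta_k-\phi\|_\infty<1\},\qquad\phi(s)=\min(1,s/\eta)\,\xi/r_k.$$

On this event, the noise moves everything quickly by about $\xi$ and then pauses. The probability bounds follow from (10).

Let $A_k^i$ occur, let $\|x_{n_k}\|<K_0r_k$, and put $n'=n_k+\lceil\eta L_k\rceil$. As long as the accumulated drift $\sum_{j'=n_k}^{j-1}a_{j'}f(x_{j'})$ has norm at most $r_k$, we have $\|x_j\|\le(M+K_0+2)r_k$. For large $k$, the drift accumulated up to time $n'$ is then at most

$$2\eta r_k^{2-2p}\cdot r_k^p\cdot C_0\big((M+K_0+2)r_k\big)^{p-1}=2\eta C_0(M+K_0+2)^{p-1}r_k.$$

Choose $\eta$ so that this is at most $r_k$. By induction on $j$, both bounds hold up to time $n'$. Thus $\|x_{n'}-\xi\|<(K_0+2)r_k$. For large $k$, the trajectory has not yet left $\mathcal B$, and

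$$x_{n'}\in V_i,\qquad Mr_k/2\le\|x_{n'}\|\le\rho/2.$$

On the rest of the block, $w(n',n_{k+1})\le2r_k$ and $T(n',n_{k+1})\ge cr_k^{2-p}$. Hence $R(n',n_{k+1})\le Cr_k$, with $C$ independent of $M$ and $\eta$. Taking $M>2C$, we conclude by Lemma 1(a). □

*Lemma 3:* Almost surely, for every compact $\Gamma\subset G$ there is $k_\Gamma$ with the following property. If $k\ge k_\Gamma$, block $k-1$ is quiet, and $A_k^i$ occurs, then every $x\in\Gamma$ with $v(x_{n_k}(x))\ge0$ is captured by $V_i$ during block $k$.

*Proof:* By Proposition 2(a), each point of a basin has a neighborhood whose trajectories stay in the valley from a common time on. Each point of $E$ has a neighborhood whose trajectories are in $B(0,\rho_1)$ at a common time $n\ge N$. Cover $\Gamma$ by finitely many such neighborhoods. Choose $k_\Gamma\ge k_0$ so that $n_{k_\Gamma-1}$ exceeds $N$ and all these times.

If $v(x_{n_k}(x))\ge0$, then $x$ belongs to a neighborhood of the second kind. Its trajectory has not left $\mathcal B$ between the visit to $B(0,\rho_1)$ and time $n_k$, since it would then have been captured. Now apply Lemma 2(b) and (d). □

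*Theorem 1:* Assume A1)–A4) and $\gamma\le\gamma_p$. Then, almost surely:

(i) $\partial D_i\cap G=E$ for every $i=1,\dots,m$;

(ii) every compact connected subset of $G$ that meets two of the basins meets all of them.

*Proof:* (i) The basins are disjoint and open, so $\partial D_i\cap G\subset E$. For the converse, let $U$ be a ball with rational center and radius, and put

$$F_k=\{\|x_{n_k}(x)\|<K_0r_k\text{ for some }x\in U\}.$$

This event is determined by $\epsilon_1,\dots,\epsilon_{n_k}$, and $A_k^i$ is independent of those variables. By Lévy's conditional Borel–Cantelli lemma, almost surely, if $F_k$ occurs infinitely often then so does $F_k\cap A_k^i$. In that case $U$ meets $D_i$, by Lemma 2(d).

Almost surely, there are infinitely many $k$ for which blocks $k-1$ and $k$ are both quiet. If $U$ meets $E$, Lemma 2(b) and (c) show that $F_k$ occurs for all large such $k$. There are countably many balls $U$, so $E\subset\partial D_i$ almost surely.

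(ii) Let $\Gamma$ be such a set. For large $k$, the connected set $x_{n_k}(\Gamma)$ meets two different components of $\{v<0\}$, so it meets $\{v\ge0\}$. For each $i$, a quiet block is followed by the event $A_k^i$ infinitely often, almost surely. Lemma 3 then gives a point of $\Gamma\cap D_i$. □

*Remark 2:* In the criterion of Kennedy and Yorke [9], the Wada property comes from an unstable manifold that crosses all the basins. No such orbit is needed here. Its role is played by the events $A_k^i$, which become arbitrarily small displacements as $k\to\infty$.

## IV. Dimension of the Boundary

*Theorem 2:* Assume A1)–A4), $\gamma\le\gamma_p$ and $m\ge3$. There is a nonrandom $\delta>0$ such that, almost surely, every open set $U$ meeting $E$ satisfies

$$d-1+\delta\le\dim(E\cap U)\le d-\delta.$$

*Proof:* For $l\ge k_0$ let

$$E_l=\{x:x_j(x)\in\mathcal B\text{ for all }j\ge n_l\}.$$

These sets are compact. By Lemma 2(a), trajectories from $E_l$ tend to $0$ uniformly. Hence $E=\bigcup_lE_l$.

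*1) Separation of trajectories.* We claim that there is a nonrandom $\lambda$ such that, almost surely, for every $l$ and all sufficiently large $k$,

$$x\in E_l,\ \|x'-x\|\le e^{-\lambda k}\quad\Longrightarrow\quad\|x_j(x')-x_j(x)\|\le r_k\ \text{ for all }j\le n_k. \tag{11}$$

Up to time $n_{l+1}$, the distance between the trajectories grows by at most a factor depending only on $l$. Consider a block $k'$ with $l<k'<k$. As long as the distance is at most $r_k$, both trajectories have norm at most $Cr_{k'}Y_{k'}$ in this block, by Lemma 2(a). By (3) and (9), the distance grows there by at most the factor $\exp(CY_{k'}^{p-2})$.

The $W_{k'}$ are independent with bounded moments. By the strong law of large numbers, the product of all these factors is at most $e^{\lambda_1k}$ for large $k$, with $\lambda_1$ nonrandom. By (9), we may choose $\lambda$ so that $e^{(\lambda_1-\lambda)k}\le r_k$ for large $k$. Induction on $j$ now proves (11).

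*2) Upper bound.* We compare the rate of escape with the rate of separation, as in [13]. Fix $x$ and $k\ge k_0+1$. Given the noise up to time $n_{k-1}$, the trajectory of $x$ stays in $\mathcal B$ during blocks $k-1$ and $k$ with probability at most $1-\pi_0^2$.

To see this, suppose block $k-1$ is quiet and the trajectory stays in $\mathcal B$ during it. If $\|x_{n_k}\|<K_0r_k$, then $A_k^1$ forces an exit. Otherwise $v(x_{n_k})<0$ by Lemma 2(b), and a quiet block $k$ forces an exit by Lemma 2(c).

Let $Z_{l,k}=\{x:x_j(x)\in\mathcal B\text{ for }n_l\le j\le n_k\}$. We have shown that

$$\mathbb P(x\in Z_{l,k})\le C_le^{-2\nu k}$$

for all $x$, with a constant $\nu>0$ independent of $l$. Apply Fubini's theorem, Markov's inequality and the Borel–Cantelli lemma. Almost surely, for all integers $l,L$ and all large $k$, the volume of $Z_{l,k}\cap B(0,L)$ is at most $e^{-\nu k}$.

Given $l$, choose $l'$ so that trajectories from $E_l$ have norm at most $\rho/2$ from time $n_{l'}$ on. By (11), for large $k$ the $e^{-\lambda k}$-neighborhood of $E_l$ lies in $Z_{l',k}$, so its volume is at most $e^{-\nu k}$. Thus $E_l$ has upper box dimension at most $d-\nu/\lambda$, and $\dim E\le d-\nu/\lambda$.

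*3) A Cantor set on every crossing segment.* Let $\Gamma\subset G$ be a closed segment whose endpoints lie in different basins. The set $\Gamma\cap E$ is compact. It is covered by the open sets $x_n^{-1}(B(0,\rho_1))$, $n\ge N$, so Proposition 2(b) shows that it lies in a single $E_l$.

Divide the blocks into consecutive groups of six. Call the group $k,\dots,k+5$ *good* if blocks $k,k+2,k+4$ are quiet and $A^1_{k+1},A^2_{k+3},A^3_{k+5}$ occur. The groups are good independently, and from some group on each is good with probability at least $\pi_0^6$.

Say that a subsegment of $\Gamma$ is *crossing at time $n$* if, from time $n$ on, the trajectories of its endpoints stay in compact subsets of two different valleys. Number the good groups $s=1,2,\dots$, starting after block $k_\Gamma$ and after $\Gamma$ has become crossing. Let $k(s)$ be the first block after the $s$th good group. By the strong law,

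$$\limsup_{s\to\infty}k(s)/s\le6\pi_0^{-6}. \tag{12}$$

Let $I$ be crossing at the start of the $s$th good group. At every later time, its image contains a point where $v\ge0$. By Lemma 3, for each $i\in\{1,2,3\}$ some point of $I$ is captured by $V_i$ during the group. At least one of these three valleys differs from the valleys of both endpoints of $I$. The corresponding point splits $I$ into two segments, both crossing at time $n_{k(s)}$.

Starting from $\Gamma$, we obtain nested segments $I_{\sigma_1\cdots\sigma_s}$ with $\sigma_j\in\{0,1\}$. Each is a connected subset of $G$ meeting two basins, so each meets $E$. By compactness, for every infinite binary sequence $\sigma$ we can choose

$$x^\sigma\in E\cap\bigcap_sI_{\sigma_1\cdots\sigma_s}.$$

Suppose that $\sigma$ and $\sigma'$ first differ in position $s$. Then a splitting point $x'$ of generation $s$ lies between $x^\sigma$ and $x^{\sigma'}$. At time $n_{k(s)}$, the trajectory of $x'$ is in $\bigcup_iQ_i'$, a compact set not containing $0$. Trajectories from $E_l$ tend to $0$ uniformly. So (11) and (12) give, for all large $s$,

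$$\|x^\sigma-x^{\sigma'}\|\ge\|x^\sigma-x'\|>e^{-\lambda k(s)}\ge2^{-s/\delta_1},\qquad\delta_1=\frac{\pi_0^6\log2}{7\lambda}.$$

The finitely many splitting points of earlier generations are at positive distance from $\Gamma\cap E$. Hence the map $x^\sigma\mapsto\sum_s\sigma_s2^{-s}$ is well defined and Hölder continuous with exponent $\delta_1$. It is onto $[0,1]$, so

$$\dim(\Gamma\cap E)\ge\delta_1.$$

The null sets discarded so far do not depend on $\Gamma$.

*4) Lower bound.* If $U$ meets $E$, it contains a ball that lies in $G$ and is centered in $E$. By Theorem 1, this ball contains a segment joining $D_1$ to $D_2$. All small translates of the segment have the same property.

Let $\Pi$ be the orthogonal projection along the segment. The slicing inequality [14, Thm. 7.7] states that, for every set $F$ and $t>0$,

$$\int^*\mathcal H^t(F\cap\Pi^{-1}y)\,dy\le C\,\mathcal H^{t+d-1}(F),$$

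where $\mathcal H^t$ is Hausdorff measure. For $F=E\cap U$ and $t<\delta_1$, step 3) makes the integrand infinite on an open set. Therefore $\dim(E\cap U)\ge d-1+\delta_1$. Take $\delta=\min(\delta_1,\nu/\lambda)$. □

*Remark 3:* Step 2) also shows that any fixed initial value lies outside $E$ almost surely. So $E$ is not seen when the initial value is fixed, but it controls the sensitivity to that value. If a bounded open set $U$ meets $E$, the $\varepsilon$-neighborhood of $E\cap U$ has volume at least $\varepsilon^{1-\delta+o(1)}$. A smooth boundary would give a volume of order $\varepsilon$.

## V. Sharpness of the Step-Size Condition

For the converse we strengthen A3).

A5) Near $0$, $f=-v_x$ and $v$ is $C^{p+1}$, where $p\ge3$ is an integer. The Taylor polynomial of $v$ of degree $p$ at $0$ is a homogeneous form $P$ of degree $p$, with $\nabla P\ne0$ away from $0$. Every critical point of $P$ on the unit sphere at which $P>0$ is nondegenerate.

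*Theorem 3:* Assume A1)–A5), $m\ge3$ and $\gamma>\gamma_p$.

(i) If $P$ has a positive local minimum on the unit sphere, then almost surely $E$ has interior points.

(ii) Otherwise, almost surely $\dim E=d-1$, and a dense set of points of $E$ have a neighborhood that meets at most two basins.

*Proof:* *1) Rescaling.* Put $t_n=1+T(0,n)$, $b_n=a_n/t_n$ and $y_n=t_n^\alpha x_n$. Then $b_n\to0$ and $\sum b_n=\infty$. Since $\alpha+1=\alpha(p-1)$,

$$y_{n+1}=y_n+b_ng_n(y_n)+\chi_{n+1},\qquad\chi_{n+1}=t_{n+1}^\alpha a_n\epsilon_{n+1},$$

where

$$g_n(y)=\frac{(1+b_n)^\alpha-1}{b_n}\,y+(1+b_n)^\alpha t_n^{\alpha(p-1)}f(t_n^{-\alpha}y).$$

By A5), $g_n$ converges in $C^1$ on compact sets to the gradient field $g(y)=\alpha y-\nabla P(y)$.

The condition $\gamma>\gamma_p$ is equivalent to $2\gamma-2\alpha(1-\gamma)>1$. Hence $\sum t_{n+1}^{2\alpha}a_n^2<\infty$, and $\sum\chi_n$ converges almost surely. Abel summation gives $\sup_\ell w(n,\ell)=o(t_n^{-\alpha})$.

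Let $x\in E$. If $v(x_n)\le0$, apply Lemma 1(a) on $[n,\ell]$ with $\ell$ large. Otherwise apply Lemma 1(b) on $[n',n]$ with $t_{n'}/t_n\to1/2$. In both cases $\|x_n\|=O(t_n^{-\alpha})$. Thus $x\in E$ if and only if $y_n$ is bounded.

*2) Zeros of $g$.* One zero is $0$, where $Dg=\alpha I$. The others are the points $su$, where $u$ is a critical point of $P$ on the unit sphere, $P(u)>0$, and $ps^{p-2}P(u)=\alpha$. By Euler's identity, $0$ is not a critical value of $P$ on the sphere. So A5) implies that there are finitely many zeros.

At $su$, the symmetric matrix $A=Dg$ satisfies $Au=-u$. On $u^\perp$, it equals $-s^{p-2}$ times the Hessian of $P$ on the sphere. Hence $A$ is nonsingular at every zero. It is negative definite exactly at the zeros that come from positive local minima. By Proposition 1, $y_n$ converges to a zero of $g$ for every $x\in E$.

*3) Proof of (i).* Let $A$ be negative definite at the zero $\bar y$. On a small closed ball $O$ about $\bar y$, we have $(y-\bar y)^\top g(y)\le-c\|y-\bar y\|^2$. The sequence $\hat y_n=y_n+\sum_{j>n}\chi_j$ satisfies

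$$\hat y_{n+1}=\hat y_n+b_n\big(g(\hat y_n)+o(1)\big),$$

uniformly over trajectories with $\hat y_n\in O$. So, for large $n$, $\hat y_n\in O$ implies $\hat y_{n+1}\in O$. The initial values with $\hat y_n\in O$ therefore lie in $E$, and they form a set with nonempty interior.

*4) Proof of (ii).* Now $A$ has an eigenvalue $\lambda_+>0$ at each zero $\bar y$. Let $O$ be a small closed ball about $\bar y$, and for large $n'$ put

$$F_{\bar y,n'}=\{x:y_n(x)\in O\text{ for all }n\ge n'\}.$$

These are countably many closed sets, and their union is $E$.

The difference $\Delta_n$ of two rescaled trajectories from $F_{\bar y,n'}$ satisfies $\Delta_{n+1}=(I+b_nA_n)\Delta_n$ for $n\ge n'$, with $A_n$ close to $A$. Since $A^2$ is positive definite,

$$\Delta_{n+1}^\top A\Delta_{n+1}\ge\Delta_n^\top A\Delta_n+cb_n\|\Delta_n\|^2.$$

If $\Delta_{n'}^\top A\Delta_{n'}>0$, then $\|\Delta_n\|$ stays bounded away from $0$, and the left side tends to infinity. This is impossible in $O$. Hence $\Delta_{n'}^\top A\Delta_{n'}\le0$.

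Write $\Delta_{n'}=s\mathbf e+\Delta'$, where $\mathbf e$ is a unit eigenvector for $\lambda_+$ and $\Delta'\perp\mathbf e$. Then $\lambda_+s^2\le\|A\|\|\Delta'\|^2$. So $y_{n'}(F_{\bar y,n'})$ lies in the graph of a Lipschitz function $\varphi$ on $\mathbf e^\perp$. The map $y_{n'}(\cdot)$ is bi-Lipschitz, so $\dim E\le d-1$. Equality follows from Proposition 2(c).

Finally, $E$ is relatively closed in the open set $G$, so it is a Baire space. Hence the points near which $E$ coincides with a single $F_{\bar y,n'}$ are dense in $E$. In the coordinates $y_{n'}$, such a point has a small neighborhood in $G$ of the form

$$\{s\mathbf e+y':\|y'-y_0'\|<\varepsilon,\ |s-\varphi(y')|<\varepsilon\}.$$

The graph cuts this neighborhood into two connected pieces that miss $E$. Each piece lies in one basin. Their union is dense in the neighborhood and the basins are open, so no third basin meets it. □

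Theorems 1–3 together give the following dichotomy.

*Corollary 1:* Assume A1)–A5) and $m\ge3$. Each of the two properties

$$E\subset\partial D_1\cap\dots\cap\partial D_m,\qquad d-1<\dim E<d$$

holds almost surely if $\gamma\le\gamma_p$, and fails almost surely if $\gamma>\gamma_p$.

In the two examples below, $f=-v_x$ is Lipschitz, $f(x)+2x$ is bounded, and $J$ is finite. The steps and noise satisfy A1) and A4). Since $\|\Phi_t(x)\|\le e^{-2t}\|x\|+C$, (6) shows that almost surely all trajectories are bounded. By Proposition 1, they all converge.

*Example 1:* On $\mathbb C=\mathbb R^2$, with an integer $p\ge3$, let

$$v(z)=\big(1+|z^p-1|^2\big)^{1/p}-2^{1/p}.$$

The set $J$ consists of $0$ and the $p$th roots of unity. The valleys are the $p$ lobes of $\{|z^p-1|<1\}$, and each contains one root of unity. Thus $G=\mathbb R^2$. The leading form is $P=-(2^{1/p}/p)\operatorname{Re}z^p$, which satisfies A5) and has no positive local minimum on the circle.

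For (2), the basins are $p$ sectors. For (1) with $\gamma\le\gamma_p$, they are almost surely $p$ connected open sets with $\partial D_1=\dots=\partial D_p=E$ and $1<\dim E<2$. Every path joining two of them passes through all the others. For $\gamma>\gamma_p$, almost surely $\dim E=1$ and the boundaries do not all coincide. The case $p=3$ is the example of Section I.

*Example 2:* In $\mathbb R^d$ with $d\ge2$ and coordinates $x^{(i)}$, let

$$P_0(x)=\tfrac34\|x\|^4-\sum_{i=1}^d\big(x^{(i)}\big)^4,\qquad v(x)=\big(1+P_0(x)+\|x\|^6\big)^{1/3}-1.$$

Here $p=4$ and $P=P_0/3$. A critical point of $P_0$ on the unit sphere has $j$ nonzero coordinates of equal modulus, for some $j\le d$. It is nondegenerate, with index $j-1$ and value $3/4-1/j$. So A5) holds and there is no positive local minimum. There are $2d$ valleys, each containing one minimizer, and $0$ is the only other root. Thus the $2d$ basins are almost surely lakes of Wada, with $d-1<\dim E<d$, if $\gamma\le2/3$. They are almost surely not lakes of Wada if $\gamma>2/3$.

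## VI. Concluding Remarks

At a totally degenerate saddle where three valleys meet, vanishing additive noise can change both the topology and the dimension of the basin boundary. Under A5), it produces a fractal Wada boundary exactly when $\gamma\le p/(2p-2)$.

The constant $\delta$ obtained here is crude. We do not know the value of $\dim E$, or whether it depends on $\gamma$ below the threshold. The proofs do not cover state-dependent noise, or saddles at which the Jacobian is singular but not zero. They also do not cover the expanding truncations of [8], which make $x_n(\cdot)$ discontinuous.

## Appendix

### A. Proof of Lemma 1

Write $w=w(n,\ell)$ and $T=T(n,\ell)$. We may assume $w\le\rho/K$. In (a) this follows from the hypothesis, and in (b) the conclusion is trivial otherwise. Define

$$z_j=x_j-S(n,j)\ \text{ for (a)},\qquad z_j=x_j+S(j,\ell)\ \text{ for (b)}.$$

In both cases, $z_{j+1}=z_j+a_jf(x_j)$ and $\|z_j-x_j\|\le w$.

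*1) One step.* There are constants $K_1\ge4$ and $n^*$ with the following property. If $j\ge n^*$, $x_j\in\mathcal B$ and $\max(\|z_j\|,\|z_{j+1}\|)\ge K_1w$, then

$$\tfrac12\|z_j\|\le\|z_{j+1}\|\le2\|z_j\|, \tag{13}$$

and, for each $H\in\{v,H_+,H_-\}$ and $0\le t\le1$,

$$H\big(z_j+ta_jf(x_j)\big)\le H(z_j)-\tfrac{c_0}{4}\,ta_j\|z_j\|^{2p-2}. \tag{14}$$

Indeed, once $a_j\Lambda\le1/4$, we have $\|z_{j+1}-z_j\|\le(\|z_j\|+w)/4$. Together with the hypothesis, this gives $\|z_j\|\ge K_1w/2$, and (13) follows. By (3),

$$\|f(x_j)\|\le C\|z_j\|^{p-1},\qquad\|f(x_j)-f(z_j)\|\le C\|z_j\|^{p-1}/K_1.$$

The gradient of $H$ is Lipschitz on $B(0,5\rho)$ and satisfies $\|\nabla H(z)\|\le C\|z\|^{p-1}$. By (4), (7) and Taylor's formula, the left side of (14) is at most

$$H(z_j)+ta_j\|z_j\|^{2p-2}\big(-c_0/2+C/K_1+Ca_j\big).$$

So (14) holds when $K_1$ and $n^*$ are large.

Fix $C_1$ with $|H_\pm(z)|\le C_1\|z\|^p$ on $B(0,5\rho)$. We require $K\ge K_1(C_1/\theta)^{1/p}$, and we put $q=2-2/p>1$.

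*2) Proof of (a).* Let $\psi_j=-H_-(z_j)$. Since $v(x_n)\le0$, we have $\psi_n\ge\theta\|x_n\|^p>0$. Whenever $\psi_j\ge\psi_n$,

$$\|z_j\|\ge(\theta/C_1)^{1/p}\|x_n\|\ge K_1w.$$

By induction, (13) and (14) apply to every step until time $\ell$ or the first exit from $\mathcal B$, whichever comes first. They give $\psi_{j+1}-\psi_j\ge ca_j\psi_{j+1}^q$. Consequently,

$$\psi_j^{1-q}-\psi_{j+1}^{1-q}\ge(q-1)\psi_{j+1}^{-q}(\psi_{j+1}-\psi_j)\ge ca_j.$$

If there is no exit by time $\ell$, summation yields $\psi_n^{1-q}\ge cT$. Since $q-1=(p-2)/p$, this implies $\|x_n\|\le CT^{-\alpha}$. For $K\ge C$, this contradicts the hypothesis.

Now let $x_n\in V_i$ and $\|x_n\|\le\rho/2$, and let $j^*$ be the first exit time. By (14) with $H=v$, the polygonal path through $z_n,\dots,z_{j^*}$ lies in $\{v<0\}$, and hence in $V_i$. By (14) with $H=H_+$,

$$H_+(z_{j^*})\le H_+(x_n)\le\theta\rho^p/4.$$

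The segment from $z_{j^*}$ to $x_{j^*}$ has length at most $\rho/K$, and its points have norm at least $(1-1/K)\rho$. On this segment, for $K$ large,

$$v\le\theta\rho^p\big(\tfrac14-(1-1/K)^p\big)+C/K\le-\beta.$$

Thus $x_{j^*}\in Q_i$.

*3) Proof of (b).* Suppose that $\|x_\ell\|>R(n,\ell)$, and let $\psi_j=H_+(z_j)$. Then $\psi_\ell\ge\theta\|x_\ell\|^p>0$. As in step 2), $\psi_{j+1}\ge\psi_\ell$ implies $\|z_{j+1}\|\ge K_1w$. By backward induction, (14) applies for all $n\le j<\ell$ and gives $\psi_j-\psi_{j+1}\ge ca_j\psi_j^q$. Hence $\psi_{j+1}^{1-q}-\psi_j^{1-q}\ge ca_j$. Summation yields $\psi_\ell^{1-q}\ge cT$, so $\|x_\ell\|\le CT^{-\alpha}$. For $K\ge C$, this is a contradiction. □
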